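# Two Bits of Memory Suffice for Class Identification of Ergodic Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown stationary ergodic source over a finite alphabet belongs to one of $M$ given classes, and we wish to name its class from some time on. We show that if any decision rule can do this with probability one, then so can a deterministic time-varying machine with $M+2$ states. Nothing is assumed about the classes or about the mixing or entropy of the sources. Corresponding results hold for discernibility in the Cesàro sense, uniform discernibility, and discernibility with a stopping rule. Randomization saves one state, and no further saving is possible in general. Every strongly consistent estimator can likewise be replaced by a deterministic machine whose number of states grows arbitrarily slowly. The main tool is a derandomization theorem: one fixed sequence of parities of the data can serve as coin tosses for all stationary sources at once, including those of zero entropy.**

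***Index Terms*—Discernibility, finite memory, ergodic source, derandomization, linear complexity, stopping rule, entropy rate.**

## I. Introduction

A source emits letters from a finite alphabet. We know only that it is stationary and ergodic and that it lies in one of the classes $A_1,\dots,A_M$. After each letter we name a class, and we want to be wrong only finitely often. Here are three instances.

1) Decide whether a binary source emits ones with frequency above or below $1/2$.

2) Decide whether the entropy rate is above or below the capacity of a given channel.

3) The source emits the strings of an unknown language, separated by blanks. Decide which of two given families contains the language.

The natural rules for these problems keep counters or dictionaries that grow without bound. We ask how much information about the past is really needed.

Kulkarni and Tse [1] studied class identification from deterministic approximations to an unknown object. They compared rules that remember everything with rules that know only the time and the current observation. In every case they settled, the two kinds had the same power, and they proposed a general probabilistic formulation as further work. With random data some memory is plainly necessary. We show that the amount needed does not depend on the difficulty of the problem.

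*Any $M$ classes of stationary ergodic sources that are discernible with unlimited memory are discernible by a deterministic machine with $M+2$ states.*

For two classes this is two bits. As with the memoryless rules of [1], the machine is told the time.

The closest earlier results concern independent observations. Cover [2] showed that a time-varying machine with four states can distinguish two coins. Koplowitz [3] showed that $M+1$ states are necessary and sufficient for $M$ coins; see also [4]. Hirschler and Cover [5] carried out Cover's test for the rationality of a bias [6] with eight states. Without access to the time, the error probability cannot in general tend to zero [7]. The subject is surveyed in [8]. Conditions for discernibility with unlimited memory appear in [9] for independent data and in [10], [11] for ergodic sources. We need no such condition, because we start from an arbitrary successful rule. To our knowledge, no deterministic finite-state solution for all ergodic sources has been published even for problem 1).

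There are two obstacles. First, a rule may converge arbitrarily slowly, and repeating it does not produce independent errors. We overcome this with a square-function estimate for ergodic averages, which leads to a randomized machine.

The harder obstacle is removing the randomization. The classical method of extracting coin tosses from the data [12] requires positive entropy. Fixing the tosses in advance works for countably many sources, but an uncountable class can contain a source tailored to the chosen tosses. We use parities of very long blocks instead. Roughly, a source can bias such a parity only by losing entropy per letter as the block length grows, and it has only a finite amount to lose.

Section II gives the definitions. Section III proves the derandomization theorem, and Section IV describes how the machine samples the data. The discernibility results are in Section V. Examples follow in Section VI, and limitations are discussed in Section VII.

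## II. Discernibility with Finite Memory

### A. Problem Setup

Let $\mathcal X$ be a finite alphabet with at least two letters. The observations are $X=(X_0,X_1,\dots)$, the shift is $T$, and $x[u,v)=(x_u,\dots,x_{v-1})$. A *source* is a stationary ergodic law $P$ for $X$. The classes $A_1,\dots,A_M$, $M\ge2$, are arbitrary disjoint sets of sources. Logarithms are natural.

A *rule with memory* is a sequence of maps $h_n$ on $\mathcal X^n$. Its decision at time $n$ is $h_n(X[0,n))$, which we abbreviate to $h_n$.

An *$s$-state machine* has a fixed initial state and evolves by
$$S_{n+1}=\varphi_n(S_n,X_n),\qquad S_n\in\{1,\dots,s\}.$$
Its decision at time $n$ is $d_n(S_n)$. In a *randomized* machine, each transition may also use a fresh independent random variable.

### B. Discernibility Criteria

We use probabilistic forms of the four criteria of [1]. Each requirement is imposed for every $j$ and every $P\in A_j$.

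1) *In the limit:* almost surely, all but finitely many decisions equal $j$.

2) *With a stopping rule:* the decision "?" is allowed, and the first other decision is the final verdict. For each $\alpha>0$ there must be a procedure that almost surely reaches a verdict, and whose verdict is wrong with probability at most $\alpha$.

3) *Uniform:* the probability of any wrong decision after time $n$ tends to zero, uniformly in $P$.

4) *In the Cesàro sense:* almost surely, the fraction of decisions equal to $j$ tends to one.

Table I summarizes the results.

**TABLE I.** Number of states that suffice whenever some rule with memory meets the criterion. The lower bounds hold already for $M$ biased coins.

| | Deterministic | Randomized | Lower bound |
|---|---|---|---|
| Cesàro sense | $M+2$ | $M+1$ | $M+1$ |
| In the limit | $M+2$ | $M+1$ | $M+1$ |
| Stopping rule | $3$ | $2$ | $2$ |
| Uniform | $M+2$ | $M+1$ | $M+1$ |

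## III. Coin Tosses from the Data

Fix *windows* $[p_m,n_m)$, $m\ge1$, where each $n_m$ is a power of two and
$$p_1\ge1,\qquad n_m\ge 2^{m+2}p_m,\qquad p_{m+1}\ge n_m. \tag{1}$$
A choice of maps $\pi_t:\mathcal X\to\{0,1\}$ defines the *parities*
$$c_m(x)=\sum_{p_m\le t<n_m}\pi_t(x_t)\pmod 2 .$$

A *strategy* is a sequence of functions $V_m(x,c)\ge0$, where $c$ is a binary sequence, with the following properties: $V_0=1$; $V_m$ depends only on $x[0,p_m)$ and $c_1,\dots,c_m$; and the average of $V_m$ over the two values of $c_m$ is $V_{m-1}$. Thus $V_m$ is the capital of a gambler who bets on each bit after seeing all the data before its window.

For independent fair bits, Ville's inequality [13] says that the capital reaches $K$ with probability at most $1/K$. The same inequality holds for any nonnegative martingale of mean one. Parities satisfy a weaker bound, but they satisfy it for every stationary law.

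**Theorem 1:** There is a constant $C$, depending only on $|\mathcal X|$, with the following property. For any windows satisfying (1) and any strategy, there are parities such that
$$P\Big(\sup_m V_m(X,c(X))\ge K\Big)\le \frac{C}{\log K}$$
for every stationary law $P$ and every $K>1$.

Bits that ignore the data cannot have this property. Given any such bits $c_m$, put $t_m=p_m-1$ for $m\ge2$. Since $t_{m+1}\ge5t_m$, nested intervals give a number $\beta$ with $\{t_m\beta\}\in[c_m/2,\,c_m/2+1/4]$ for all $m\ge 2$, where braces denote the fractional part. Let $X_t=\lfloor2\{U+t\beta\}\rfloor$, with $U$ uniform on $[0,1)$. This process is stationary, and when $U<1/4$ a gambler who bets on $c_m=X_{t_m}$ always wins.

The proof uses some standard facts about linear complexity (cf. [14]). Let $\mathbb F$ be a finite field. The *rank* $r(y)$ of a periodic sequence $y\in\mathbb F^{\mathbb Z}$ is the dimension of the span of its shifts.

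**Lemma 1:**

a) Any $r(y)$ consecutive shifts of $y$ are linearly independent, even when restricted to $r(y)$ consecutive coordinates.

b) Periodic sequences $y,y'$ that agree on $r(y)+r(y')$ consecutive coordinates are equal.

c) A word of length at least $e$ that obeys a linear recurrence of order $e$, with nonzero first and last coefficients, is a segment of a periodic sequence of rank at most $e$.

*Proof:* The shift is invertible on the span and generates it from $y$. Its minimal polynomial there has degree $r(y)$ and nonzero constant term. Hence $r(y)$ consecutive shifts form a basis, and an element of the span that vanishes on $r(y)$ consecutive coordinates is zero. This proves a). Applying the last fact to $y-y'$ proves b).

For c), run the recurrence in both directions. It permutes the finite set $\mathbb F^e$, so the resulting sequence is periodic. All its shifts lie in the $e$-dimensional space of solutions. □

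*Proof of Theorem 1:* It suffices to find, for each strictly positive strategy, parities such that
$$E_P\log V_{\bar m}(X,c(X))\le C_0\quad\text{for all $\bar m$ and all stationary $P$}, \tag{2}$$
where $C_0\ge0$ depends only on $|\mathcal X|$.

Indeed, given any strategy $V$, let $V^{(i)}$ be $V$ frozen when it first reaches $4^i$. Apply (2) to
$$V'=\tfrac12+\sum_{i\ge1}2^{-i-1}V^{(i)}.$$
The quantity $\log(2V')$ is nonnegative, and it is at least $i\log2$ once $V$ has reached $4^i$. So $V$ reaches $4^i$ with probability at most $(C_0+\log2)/(i\log 2)$. The theorem follows with $C=4(C_0+\log2)$.

*Step 1: Random parities.* Identify $\mathcal X$ with a set of nonzero elements of a finite field $\mathbb F$ of characteristic two. Fix a nonzero additive map $\tau:\mathbb F\to\mathbb F_2$. Let the $\omega_t$ be independent and uniform on $\mathbb F$, and put $\pi_t(x)=\tau(\omega_tx)$. Write $\mathbb E$ for expectation over $\omega$, and $\mathcal F_m$ for the $\sigma$-field generated by the $\omega_t$ with $t<n_m$.

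Define
$$f_m(x)=\log\frac{V_m(x,c(x))}{V_{m-1}(x,c(x))}\le\log2 .$$
This depends on $x$ only through $x[0,n_m)$. For sequences over $\mathbb F$, put $f_m=0$ if that segment has a letter outside $\mathcal X$.

Suppose that the vectors $x[u+p_m,u+n_m)$, $u\in I$, are linearly independent. Then the bits $c_m(T^ux)$, $u\in I$, are independent and fair given $\mathcal F_{m-1}$. Hence
$$\mathbb E\Big[\exp\sum_{u\in I}f_m(T^ux)\ \Big|\ \mathcal F_{m-1}\Big]=1. \tag{3}$$
This use of independent shifts comes from random coding arguments for quasi-cyclic codes [15].

For $x$ over $\mathcal X$, call the pair $(u,m)$ *tied* if $x$ agrees on $[u+p_m,u+n_m)$ with a periodic sequence $y$ of rank at most $n_m/8$. By Lemma 1b), $y$ is unique. A tied pair is *deep* if the agreement holds on all of $[u,u+n_m)$, and *shallow* otherwise. A pair that is not tied is *free*.

We split $\log V_{\bar m}=\sum_{m\le\bar m}f_m$ according to the type of $(0,m)$ and bound the three parts separately.

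*Step 2: Free pairs.* Fix $m$ and an interval of $n_m/8$ positions. The vectors $x[u+p_m,u+n_m)$ at its free positions are linearly independent. Otherwise, take a linear relation with nonzero coefficients at free positions $u_1<\dots<u_q$. We have $q\ge2$ because letters are nonzero. The relation is a recurrence of order $u_q-u_1<n_m/8$ on $x[u_1+p_m,u_q+n_m)$. By Lemma 1c), $(u_1,m)$ is tied, a contradiction.

Let $g_m=f_m\mathbf 1\{(0,m)\text{ is free}\}$. For $w\in\mathcal X^{2n_m}$ put
$$\Gamma_m(w)=\sum_{0\le u<n_m}g_m(T^uw).$$
Split this sum into eight intervals. Hölder's inequality and (3) give $\mathbb E[e^{\Gamma_m(w)/8}\mid\mathcal F_{m-1}]\le1$.

Let $Q_0$ be uniform on $\mathcal X$. Define probability distributions $Q_m$ on $\mathcal X^{2n_m}$ by
$$Q_m(w)=Z_m^{-1}\,Q_{m-1}^{\otimes}(w)\,e^{\Gamma_m(w)/8},$$
where $Q_{m-1}^\otimes$ is the product of $Q_{m-1}$ over consecutive blocks and $Z_m$ is the normalizing constant. Since $Q_{m-1}$ is $\mathcal F_{m-1}$-measurable, $\mathbb EZ_m\le1$. By (1) and Markov's inequality, with probability at least $3/4$ over $\omega$,
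$$\sum_m Z_m/n_m\le1. \tag{4}$$

Now let $P$ be stationary. Put $H_0=\log|\mathcal X|$ and
$$H_m=-\frac1{2n_m}E_P\log Q_m(X[0,2n_m))\ge0.$$
Stationarity gives
$$H_m=H_{m-1}-\frac{E_Pg_m}{16}+\frac{\log Z_m}{2n_m}.$$
So (4) implies, for all $P$ and $\bar m$,
$$\sum_{m\le\bar m}E_Pg_m\le16\log|\mathcal X|+8. \tag{5}$$

*Step 3: Shallow pairs.* Fix $m$ and an interval of $n_m/4$ positions. Any two of its windows overlap in at least $n_m/4$ coordinates. By Lemma 1b), all its tied positions therefore have the same $y$.

If $u$ is the first tied position in the interval, every tied position $u'\ge u+p_m$ in the interval is deep. Thus at most $p_m$ positions are shallow. By stationarity, $(0,m)$ is shallow with probability at most $4p_m/n_m\le2^{-m}$. The shallow pairs contribute at most $\log2$ to (2).

*Step 4: A code for periodic stretches.* In the rest of the proof, $\lambda$ ranges over $1,2,4,\dots$. Call a word $w\in\mathcal X^{4\lambda}$, with halves $w'$ and $w''$, *redundant* if it is a segment of a periodic sequence of rank at most $\lambda$. By Lemma 1b), a redundant word is determined by $w'$.

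Put $\Lambda(w)=2\log|\mathcal X|$ for words of length two, and define recursively
$$\Lambda(w)=\log2+\Lambda(w')+\Lambda(w'')\,\mathbf 1\{w\text{ is not redundant}\}.$$
By induction, $\sum_w e^{-\Lambda(w)}\le1$ at each length, since the redundant words and the other words each contribute at most $1/2$.

For stationary $P$, let
$$\Delta_\lambda=E_P\big[\Lambda(X[2\lambda,4\lambda))\,\mathbf 1\{X[0,4\lambda)\text{ is redundant}\}\big].$$
With $e_L=E_P\Lambda(X[0,L))/L\ge0$, the recursion gives
$$\frac{\Delta_\lambda}{4\lambda}=e_{2\lambda}-e_{4\lambda}+\frac{\log2}{4\lambda}.$$
Summing over $\lambda$,
$$\sum_\lambda\Delta_\lambda/\lambda\le4\log|\mathcal X|+2\log2. \tag{6}$$

*Step 5: Deep pairs.* Say that $y$ has *size* $\lambda$ if $\lambda/2<r(y)\le\lambda$, and give each deep pair the size of its $y$. Put $\lambda'=\lceil\lambda/2\rceil$ and $m_\lambda=\min\{m:n_m\ge8\lambda\}$. Since $n_m$ is a power of two, a deep pair of size $\lambda$ has $m\ge m_\lambda$.

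Fix $y$ of size $\lambda$ and an interval $I\subset[0,\lambda')$. Then $|I|\le r(y)$. By Lemma 1a) and (3), the exponential of
$$W(y,I,\mu)=\sum_{m=m_\lambda}^{\mu}\sum_{u\in I}f_m(T^uy)$$
is a martingale in $\mu$ with mean one.

The sequence $y$ is determined by $y[3\lambda,5\lambda)$, and there are at most $\lambda^2$ nonempty intervals $I$. By Ville's inequality and a union bound, except with probability $\sum_\lambda 1/(8\lambda)=1/4$ over $\omega$,
$$W(y,I,\mu)\le\Lambda(y[3\lambda,5\lambda))+\log(8\lambda^3) \tag{7}$$
for all $\lambda,I,\mu$ and all $y$ of size $\lambda$ with $y[3\lambda,5\lambda)\in\mathcal X^{2\lambda}$.

Fix an $\omega$ satisfying both (4) and (7). This choice does not involve $P$.

For a given $x$, consider the deep pairs $(u,m)$ of size $\lambda$ with $0\le u<\lambda'$ and $m\le\bar m$, and suppose there is at least one. Each makes $x$ agree with its $y$ on $[\lambda,8\lambda)$. So they all have the same $y$, and $x[\lambda,5\lambda)$ is redundant.

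Let $[t_0,t_1)$ be the maximal interval of agreement containing $[\lambda,8\lambda)$, where $t_1$ may be infinite. The pairs in question are exactly those with
$$t_0\le u<\lambda',\qquad m_\lambda\le m\le\bar m,\qquad u+n_m\le t_1 .$$
The numbers $n_m$, $m\ge m_\lambda$, are more than $\lambda$ apart. Hence the range of admissible $m$ changes at most once as $u$ varies. The sum of $f_m(T^ux)$ over these pairs is therefore a sum of at most two terms $W(y,I,\mu)$. By (7), it is at most
$$2\Lambda(x[3\lambda,5\lambda))\,\mathbf 1\{x[\lambda,5\lambda)\text{ is redundant}\}+2\log(8\lambda^3).$$
This bound also holds when there are no such pairs.

Take expectations under $P$ and divide by $\lambda'\ge\lambda/2$. By stationarity, deep pairs of size $\lambda$ contribute at most
$$\frac4\lambda\big(\Delta_\lambda+\log(8\lambda^3)\big)$$
to (2). By (6), the sum over $\lambda$ is bounded in terms of $|\mathcal X|$ alone. Together with (5) and Step 3, this proves (2). □

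## IV. A Universal Sampling Schedule

### A. Rounds, Trials, and Slots

We divide time into *rounds* $[\ell_k,\ell_{k+1})$, starting from $\ell_1=1$. Given $\ell_k$, put
$$L_k=\ell_k+k-1,\qquad D_k=|\mathcal X|^{L_k},\qquad R_k=D_k^{\,kD_k}.$$
Choose $\eta_k=2^{-q_k}$, with $q_k$ a positive integer, so that
$$\frac1{2k}<\eta_kR_k\le\frac1k .$$

Round $k$ consists of $R_k$ *trials*, one for each list of $kD_k$ words of length $L_k$. A trial begins with $kD_k$ consecutive *slots* of length $L_k$, which are assigned the words of its list in order. A slot is *matched* if the data in it equal its word.

The slots of a trial are followed by $q_k$ consecutive windows, each long enough to satisfy (1). The trial *passes* if all $q_k$ parities are zero. After the last trial, the round is padded so that $\ell_k$ divides $\ell_{k+1}$. The whole schedule depends only on $\mathcal X$.

**Lemma 2:** Under any stationary law, the probability that fewer than $R_k/2$ trials of round $k$ contain a matched slot is at most $2e^{-k}$.

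*Proof:* The data in the slots of a trial have the same law for every trial of the round. For fixed data, the fraction of lists with no match is $(1-1/D_k)^{kD_k}\le e^{-k}$. So the expected number of trials with no match is at most $R_ke^{-k}$. Apply Markov's inequality. □

### B. Misleading Slots

For a measurable set $G$ of sequences, let
$$\bar g_n=\frac1n\sum_{i=0}^{n-1}\mathbf 1_G\circ T^i.$$
A slot of round $k$ that starts at time $t$ is *heavy* if $\bar g_{\ell_k}(T^tX)\ge1/2$. Let $B_k$ be the number of matched heavy slots in round $k$.

**Lemma 3:** For every source $P$ and every $z>0$,
$$P\Big(\sum_k\eta_kB_k>z\Big)\le\Big(8+\frac{1024}{z}\Big)P(G).$$
If $P(G)<1/8$, then $\sum_k\eta_kB_k<\infty$ almost surely.

*Proof:* We first show that, in $L^2(P)$,
$$\sum_k\|\bar g_{\ell_k}-\bar g_{\ell_{k+1}}\|^2\le64P(G). \tag{8}$$
This is an elementary case of the square-function inequalities of [16].

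Let $q=\ell_{k+1}/\ell_k$. The functions $Y_i=\bar g_{\ell_k}\circ T^{i\ell_k}$, $0\le i<q$, have average $\bar Y=\bar g_{\ell_{k+1}}$. Hence
$$\sigma_k^2:=\frac1q\sum_i\|Y_i-\bar Y\|^2=\|\bar g_{\ell_k}\|^2-\|\bar g_{\ell_{k+1}}\|^2 .$$
For $s\le q/2$, average the inequality
$$\|Y_0-Y_s\|=\|Y_i-Y_{i+s}\|\le\|Y_i-\bar Y\|+\|Y_{i+s}-\bar Y\|$$
over $0\le i<q-s$. This gives $\|Y_0-Y_s\|\le4\sigma_k$. Every $s<q$ is a sum of two such integers, so $\|Y_0-\bar Y\|\le8\sigma_k$. The $\sigma_k^2$ telescope, which proves (8).

Let $E_k=\{\bar g_{\ell_k}\ge1/2,\ \bar g_{\ell_{k+1}}\le1/4\}$. By (8) and Chebyshev's inequality, $\sum_kP(E_k)\le1024P(G)$.

Let $B_k'$ count the matched slots of round $k$ whose starting time $t$ has $T^tX\in E_k$. Each word is assigned to exactly $kR_k$ slots, so $E_PB'_k=kR_kP(E_k)$. Thus
$$E_P\sum_k\eta_kB_k'\le1024P(G).$$

If $\bar g_{2\ell_{k+1}}(X)\le1/8$, then $\bar g_{\ell_{k+1}}(T^tX)\le1/4$ for all $t<\ell_{k+1}$, and so $B_k=B_k'$. By the maximal ergodic inequality, this holds for all $k$ except with probability $8P(G)$. Markov's inequality now gives the first claim. If $P(G)<1/8$, the ergodic theorem shows that it holds for all large $k$ almost surely, which gives the second. □

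### C. Which Trials Pass

A *selection* marks some of the trials. Whether a trial is marked must be determined by the data before its first window. A trial of round $k$ has *mass* $\eta_k$, and the mass of a selection is the total mass of its marked trials.

**Lemma 4:** Take countably many selections, with numbers $z_i>0$ and weights $w_i>0$ satisfying $\sum_i w_i\le1$. There are parities such that the following hold for every stationary $P$ and every $i$, whenever the denominators are positive.

a) The probability that selection $i$ has mass at most $z_i$ and at least $N$ of its trials pass is at most $C/\log(w_iN/(2z_i))$.

b) The probability that its trials accumulate mass $\mu$ before any of them passes is at most $C/(\mu+\log(w_i/2))$.

In particular, almost surely, a selection of mass at most $z_i$ has finitely many passes, and a selection of infinite mass has at least one.

*Proof:* For a marked trial, write $\xi$ for the indicator that it passes and $\eta$ for its mass. Use the two strategies
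$$1+\frac1{z_i}\sum(\xi-\eta)\qquad\text{and}\qquad\prod\frac{1-\xi}{1-\eta}.$$
The product runs over the marked trials so far. The sum does too, but stops before the accumulated mass would exceed $z_i$. Partway through a trial, the capital is defined by averaging over its remaining bits.

Both strategies are nonnegative. The first reaches $N/z_i$ on the event in a), and the second reaches $e^\mu$ on the event in b). Give each the weight $w_i/2$, put any remaining weight on the constant strategy, and apply Theorem 1 to the mixture. □

## V. Results on Discernibility with Finite Memory

### A. Discernibility in the Limit

We treat identification and estimation together.

**Theorem 2:** Let $h_n$ be a rule with memory, with values in a separable metric space $(\Theta,\rho)$. Let $s_n\ge4$ be nondecreasing integers tending to infinity. There is a deterministic machine that uses at most $s_n$ states up to time $n$ and has the following property. For every source $P$ and every $\theta\in\Theta$,
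$$h_n\to\theta\ \text{ a.s.}\quad\Longrightarrow\quad d_n(S_n)\to\theta\ \text{ a.s.}$$
If $\Theta$ has $M$ points, then $M+2$ states suffice. In particular, any $M$ classes that are discernible in the limit are discernible in the limit by a deterministic machine with $M+2$ states.

*Proof:* We may assume $|\Theta|\ge2$. Let $\theta_1,\theta_2,\dots$ be a finite or infinite dense list of distinct points. The machine has a *home* state $a$ for each $\theta_a$, and two auxiliary states. It starts at home $1$.

Give each round $k$ an ordered pair $(a_k,b_k)$ of distinct homes, both at most $s_k-2$. Do this so that every pair occupies all but finitely many terms of some arithmetic progression of rounds. Since $\ell_k\ge k$, the bound on the number of states will hold.

A word $w$ of length $L_k$ casts $\ell_k$ *votes*, namely $h_k(w[i,i+k))$ for $0\le i<\ell_k$. It is *favorable* if more than half of its votes $v$ satisfy
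$$\rho(v,\theta_{b_k})<\tfrac13\rho(v,\theta_{a_k}).$$
A trial *proposes* if it has a matched slot whose word is favorable. When a trial proposes and passes, a machine at home $a_k$ moves to home $b_k$. There are no other changes of home.

To implement this, call the auxiliary states *reading* and *holding*.

1) At the start of a slot with a favorable word, a machine in state $a_k$ begins comparing the data with that word. It stays in *reading* while the letters agree, and returns to $a_k$ at the first disagreement.

2) If the whole word agrees, it enters *holding* and stays there through the remaining slots of the trial.

3) A machine that is holding then uses the two auxiliary states to store the running parity of each window in turn. It returns to $a_k$ if a window ends with parity one. If all the parities are zero, it goes to $b_k$.

The other homes ignore the round. The decision is $\theta_a$ in home $a$, and $\theta_{a_k}$ in an auxiliary state. The current word, the position within it, and whether it is favorable are functions of time alone, so they need no storage.

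Choose the parities by Lemma 4, with every $z_i=1$, for the following countable family of selections. Each is restricted to rounds $k\ge k_0$, and we include one copy for every $k_0$.

- For each pair $(a,b)$: the proposing trials in the rounds with that pair.
- For each $i$ and each rational $\delta>0$: the trials with a matched slot in which at least half of the votes are at distance at least $\delta$ from $\theta_i$.

Suppose that $h_n\to\theta$ almost surely under $P$. For rational $\delta$ and any $i$ with $\rho(\theta_i,\theta)<\delta$, let
$$G=\{\rho(h_n,\theta_i)\ge\delta\text{ for some }n\ge n_0\},$$
where $n_0$ is so large that $P(G)<1/8$. In rounds $k\ge n_0$, a slot that is not heavy has more than half of its votes within $\delta$ of $\theta_i$.

By Lemma 3, the selection indexed by $(i,\delta)$ almost surely has mass at most one when $k_0$ is large. So only finitely many of its trials pass. We work on the probability-one event on which this and the almost sure conclusions of Lemmas 2–4 hold for all these countably many choices.

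Every sufficiently late move $a\to b$ therefore comes from a favorable word with more than half of its votes within $2\delta$ of $\theta$. Some vote belongs to both majorities, so
$$\rho(\theta_b,\theta)\le\tfrac13\rho(\theta_a,\theta)+\tfrac83\delta .$$
If there are infinitely many moves, then $\limsup_n\rho(d_n(S_n),\theta)\le4\delta$. Since $\delta$ is arbitrary, the decisions converge to $\theta$.

Otherwise the machine has a final home $a$. Suppose $\theta_a\ne\theta$. Take a rational $\delta<\rho(\theta_a,\theta)/5$ and a home $b$ with $\rho(\theta_b,\theta)<\delta$. Use the set $G$ above with $i=b$.

A vote within $\delta$ of $\theta_b$ is more than $3\delta$ from $\theta_a$. So in late rounds with pair $(a,b)$, every matched slot that is not heavy is favorable. By Lemma 2 and the Borel–Cantelli lemma, the proposing trials of each sufficiently late such round have mass at least
$$\eta_k\Big(\frac{R_k}2-B_k\Big)\ge\frac1{4k}-\eta_kB_k. \tag{9}$$
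By Lemma 3, the sum of (9) along an arithmetic progression diverges. By Lemma 4, such trials pass at arbitrarily late times. The machine then leaves $a$, a contradiction. Hence $\theta_a=\theta$. □

From now on $\Theta$ is finite and has the discrete metric. A word is then favorable exactly when more than half of its votes equal $b_k$.

### B. Discernibility with a Stopping Rule

**Proposition 1:** Classes that are discernible with a stopping rule are so discernible by deterministic machines with three states.

*Proof:* Take a procedure with error probability at most $\epsilon^2<1/8$. Let $h_n$ be "?" until it stops, and its verdict afterwards.

Use the machine of Theorem 2 with the single home "?", cycling through the pairs $(?,b)$. Instead of moving to $b$, the machine announces $b$. It can do this from an auxiliary state, because the time determines $b$.

For each $j$, select the proposing trials with $b_k\ne j$, using $z=\epsilon$ and weight $1/(2M)$. Also select those with $b_k=j$, using the same weight.

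Let $P\in A_j$. Apply Lemma 3 to the event that the original verdict is wrong, and then apply Lemma 4a) with $N=1$. For small $\epsilon$, the machine errs with probability at most
$$8\epsilon^2+1024\epsilon+\frac{C}{\log(1/(4M\epsilon))}.$$
This tends to zero with $\epsilon$, since $C$ depends only on the alphabet.

For termination, take $G=\{h_n\neq j\text{ for some }n\ge n_0\}$, which has probability less than $1/8$ for large $n_0$. As in (9), the proposals of $j$ have infinite mass almost surely. So one of them passes. □

### C. Uniform Discernibility

**Proposition 2:** Uniformly discernible classes are uniformly discernible by a deterministic machine with $M+2$ states.

*Proof:* Choose $k_i\ge i$ so that
$$G_{ij}=\{h_n\ne j\text{ for some }n\ge k_i\}$$
has probability at most $8^{-i}$ for every $j$ and every $P\in A_j$.

Use the machine of Theorem 2 with the following selections. For each $i,j$, select the proposing trials with $k\ge k_i$ and $b_k\ne j$, using $z=4^{-i}$ and weight $2^{-i}/(2M)$. For each $i$ and each pair $(a,j)$, select the proposing trials with that pair and $k\ge k_i$. These share the remaining weight.

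Let $P\in A_j$, and define $B_k$ from $G_{ij}$. By Lemmas 2, 3, and 4a), the following all hold except with a probability that tends to zero as $i\to\infty$, uniformly in $P$:

1) in every round $k\ge k_i$, at least half of the trials contain a match;

2) $\sum_k\eta_kB_k\le4^{-i}$;

3) from round $k_i$ on, no trial that proposes a home other than $j$ passes.

Fix $i$ and work on this event. By (9), the proposals $(a,j)$ in rounds $k_i,\dots,k'$ have mass bounded below by a quantity that does not depend on $P$ and tends to infinity with $k'$.

By Lemma 4b), we can choose $k'$ so that, except with uniformly small probability, some such trial passes for every $a\neq j$. The machine is then at home $j$ by the end of round $k'$, and it never leaves. □

### D. Discernibility in the Cesàro Sense

**Proposition 3:** Classes that are discernible in the Cesàro sense by a rule with memory are discernible in the limit by a deterministic machine with $M+2$ states.

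*Proof:* As in [1, Proposition 12], the most frequent past decision converges to the correct class. Apply Theorem 2 to that rule. □

### E. Randomized Machines and a Lower Bound

**Proposition 4:** With randomization, the state counts $M+2$ and $3$ above can be lowered to $M+1$ and $2$.

*Proof:* At the end of a matched favorable slot, let the machine move with probability $\eta_k$, and otherwise return home. Only the state *reading* is now needed.

Mark slots in place of trials. Given the data, the tosses are independent. So the expected number of passes in a selection equals its mass, and mass $\mu$ accumulates without a pass with probability at most $e^{-\mu}$. These facts replace Lemma 4. The bounds on masses are unchanged, because $B_k$ already counts slots. □

The next bound is known in substance [3], [4]. We include a proof because we need it at every time.

**Proposition 5:** Let $P_1,\dots,P_M$ be i.i.d. sources whose letter probabilities are within a factor $\gamma$ of one another. For every randomized machine with $M$ states and every $n$, the error probabilities sum to at least $1/(\gamma(\gamma+1))$.

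*Proof:* Let $e_n$ be this sum, minimized over $d_n$. Then $e_0\ge1$. Let $K_j$ be the transition matrix at time $n$ under $P_j$, so that $K_i\le\gamma K_j$ entrywise.

Replacing every $K_j$ by $K_1$ gives a randomized decision based on $S_n$. Hence $e_{n+1}\ge e_n/\gamma$. It remains to show that $e_n\le1/(1+\gamma)$ implies $e_{n+1}\ge e_n$.

Suppose not. Both sums are then less than one, so both optimal decision maps are bijections. Name the states by their decisions, and put $F=\sum_{a\ne b}K_a(a,b)$. Under $P_j$, state $j$ has probability at least $1-e_n$, and every other state has probability at most $e_n$. Summing the flows out of and into the correct states gives
$$e_{n+1}-e_n\ge(1-e_n)F-\gamma e_nF\ge0,$$
a contradiction. □

This gives the three lower bounds $M+1$ in Table I. For the remaining one, note that the decisions of a one-state machine do not depend on the data.

## VI. Examples

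### A. Frequencies and Entropy

The ergodic theorem solves problem 1) of Section I with memory, for all sources whose frequency is not exactly $1/2$. By Theorem 2, four states suffice.

There are also estimators that converge almost surely to the entropy rate of every finite-alphabet source [17]. So for any threshold, one deterministic four-state machine eventually decides on which side of it the entropy rate lies, for every source not exactly at the threshold. The entropy rate itself can be estimated by a deterministic machine whose number of states grows as slowly as we please.

### B. Rationality of a Bias

Cover [6] showed that coins of rational bias can be discerned from coins of irrational bias outside a set of measure zero. Theorem 2 gives a four-state machine for this problem.

If the decision must be a fixed function of the state, give each home its own two auxiliary states. This uses $3M$ states for any problem. Here it gives six, compared with the eight of [5].

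### C. Language Identification

Suppose the alphabet contains a blank that has positive probability. Let $L(P)$ be the set of strings that occur between consecutive blanks with positive probability. Almost surely, the strings observed between blanks enumerate exactly $L(P)$.

Take any family of languages that is identifiable in the limit from positive data [18], and divide it into $M$ parts in any way. A learner for the family gives a rule with memory that finds the part containing $L(P)$. Hence a deterministic machine with $M+2$ states finds it too, for every stationary ergodic presentation.

## VII. Concluding Remarks

For deterministic information sequences, memory made no difference in the cases resolved in [1]. For stationary ergodic sources, memory beyond $M+2$ states makes no difference under any of the four criteria.

Stationarity cannot simply be dropped. Consider binary sequences $u_1v_1u_2v_2\cdots$ with $|u_k|=|v_k|=k$. A rule with memory can tell whether $u_k=v_k$ for all large $k$ or $u_k\ne v_k$ for all large $k$. A deterministic $s$-state machine cannot, since two choices of $u_k$ induce the same state transition once $2^k>s^s$.

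The results concern the information that must be retained about the data, and they make no claim of efficiency. The clock is not charged as memory, the rounds grow like a tower of exponentials, and the parities come from a probabilistic existence argument.

Two questions remain. We do not know whether $M+1$ states always suffice without randomization. Also, the constant in Theorem 1 grows with the alphabet, so the proof does not cover deterministic machines on infinite alphabets.
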